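\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{proposition*}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Spikes transmit the subthreshold potentials of a duplicate-free population exactly when it is low-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A neuron is silent while its membrane potential is below threshold. Yet, for one random model of the covariance, the spikes of a large population are known to transmit all of its potentials. Which populations have this property? We answer for Gaussian potentials with an arbitrary correlation matrix $C$ whose pairwise correlations are bounded away from one. For continuous monotone transfer functions, the potentials of $N$ neurons can be recovered from their spikes with vanishing error if and only if $\tr C^{1/2}=o(N)$. Step functions obey the same criterion when the correlations tend to zero. Among power-law spectra, only the exponent one qualifies. The readout must in general be nonlinear. The mechanism is analytic continuation: as a function of voltage, the decoding error becomes entire, so it cannot vanish above threshold without vanishing below.
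\end{abstract}

Intracellular recordings in behaving animals show that cortical neurons spend most of their time below threshold, and that their potentials during these silent periods follow sensory and motor variables closely \cite{Pet17}. The spike train of one neuron reveals only part of this signal \cite{PDL10}. Schmutz \cite{Sch25} proved that a population can reveal all of it: if the covariance of the potentials is a Wishart matrix whose rank is large, but small compared to the number of neurons, then a linear readout of the spikes recovers the potentials, subthreshold parts included. He noted that this covariance may not be realistic, and hypothesized that the weak correlations of the desynchronized cortical state reflect a regime in which such transmission occurs.

The proof in \cite{Sch25} uses the fact that the neurons are independent random projections of common latent variables. Random projections also underlie the standard results on recovering signals from thresholded or nonlinear measurements \cite{ALPV14,PV16}, and random couplings underlie the linear equivalence of nonlinear recurrent networks \cite{Cla26}. Cortical activity differs from the Wishart model in two ways. Its variance is spread over many scales \cite{Str19}, and the potentials of nearby neurons remain appreciably correlated even in the desynchronized state \cite{PP08}. Here we remove the random model and give a necessary and sufficient condition for transmission. The correlation matrix is deterministic, its spectrum may span any number of scales, and correlations may be as large as $0.99$.

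We consider $N$ linear-nonlinear-Poisson neurons. The vector of potentials $V(t)=(V_1(t),\dots,V_N(t))$ is a process with continuous paths such that, for all times $s$ and $t$,
\begin{equation}\label{eq:model}
V(t)\sim\mathcal N(0,C)\qquad\text{and}\qquad \frac1N\,\E\|V(t)-V(s)\|^2\le\frac{|t-s|}{\tau}.
\end{equation}
Here $C$ is any $N\times N$ correlation matrix (positive semidefinite with unit diagonal), and $\tau>0$ does not depend on $N$. Given the potentials, the spike trains $S_1,\dots,S_N$ are independent Poisson processes with rates $\phi(V_i(t))$. As in \cite{Sch25}, a \emph{transfer function} $\phi:\R\to\R_+$ is non-constant, nondecreasing, and of at most polynomial growth. We call $\phi$ \emph{graded} if it takes infinitely many values on some bounded interval. Every continuous transfer function is graded. The main examples are the rectified power laws fitted to cortical neurons \cite{Car04},
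\begin{equation}\label{eq:power}
\phi(v)=\rho\,[v-\theta]_+^{\alpha},\qquad \rho>0,\quad\alpha>0,\quad\theta\in\R,
\end{equation}
for which no spike is ever emitted below the threshold $\theta$.

How well do recent spikes determine the present potentials? Fix a window $[0,T]$, however short, and let $S$ denote all the spikes in it. The best readout and its mean squared error are
\begin{equation}\label{eq:error}
\widehat V:=\E[V(T)\mid S],\qquad E_N:=\frac1N\,\E\|V(T)-\widehat V\|^2\in[0,1].
\end{equation}
A sequence of populations of growing size \emph{transmits its potentials} if $E_N\to0$.

Two properties of $C$ enter the answer. The first is a dimension, defined from the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ by
\begin{equation}\label{eq:P}
P:=\frac{\big(\sum_a\sqrt{\lambda_a}\big)^2}{\sum_a\lambda_a}=\frac{(\tr C^{1/2})^2}{N}.
\end{equation}
We have $1\le P\le\operatorname{rank}C$, and $P$ equals the rank when the nonzero eigenvalues are equal. The second property is the absence of neurons with nearly identical potentials, called duplicates in \cite{SBG25}. To allow for exceptional pairs, we introduce the weights $Q_{ij}$ below, which sum to one, and the total weight of the pairs whose correlation exceeds $\mu$:
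\begin{equation}\label{eq:delta}
Q_{ij}:=\frac1N\big((C^{1/2})_{ij}\big)^2,\qquad
\delta(\mu):=\sum_{i\ne j:\ |C_{ij}|>\mu}Q_{ij}.
\end{equation}
A sequence of populations is \emph{duplicate-free} if $\delta(\mu)\to0$ for some fixed $\mu<1$. It is \emph{weakly correlated} if $\delta(\mu)\to0$ for every $\mu>0$. In particular, it is duplicate-free if $\max_{i\ne j}|C_{ij}|$ stays bounded away from one, and weakly correlated if this maximum tends to zero.

\begin{theorem*}
Let $\phi$ be a transfer function and assume \eqref{eq:model}. There are a constant $K$, depending only on $\phi$, $T$ and $\tau$, and an absolute constant $c>0$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that the populations are duplicate-free and $\phi$ is graded, or that they are weakly correlated and $\phi$ is arbitrary. Then, as $N\to\infty$,
\[
E_N\to0\qquad\text{if and only if}\qquad P/N\to0 .
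\]
\item For every $N$ and every $C$,
\[
E_N\ge\frac{P}{4N}\,e^{-KN/P}.
\]
\item If $\phi$ is a rectified power law \eqref{eq:power}, then for every $N$, every $C$ and every $\mu\in[0,1)$,
\[
E_N\le K\Big(\frac PN+\delta(\mu)\Big)^{c(1-\mu)}.
\]
\end{enumerate}
\end{theorem*}

In words, once duplicates are excluded, the spectrum alone decides whether the potentials are transmitted. Neither the eigenvectors nor the height of the threshold matters in the limit. The theorem is proved in Appendices~\ref{sec:theorem} and~\ref{sec:lemmas}. Appendix~\ref{sec:reset} extends it to neurons with different gains and thresholds, and with bounded reset and adaptation.

The proof distributes the error over voltage levels, $E_N=\int\sigma(u)\rd u$, with $\sigma\ge0$. Low dimension averages out the spike noise, which forces $\sigma$ to vanish at the voltages where $\phi$ increases. This says nothing about the voltages below threshold. The main step is to show that, in a duplicate-free population of low dimension, every limit of $\sigma$ is an entire function. Its zeros above threshold then force it to vanish everywhere.

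For power-law spectra, the two conditions leave a single exponent.

\begin{corollary*}
Let $\phi$ be graded, and let $\lambda_a$ be proportional to $a^{-\beta}$ for $1\le a\le N$, with $\beta\ge0$ fixed. A duplicate-free sequence of populations with this spectrum transmits its potentials if and only if $\beta=1$. For $\beta=1$, duplicate-free sequences exist.
\end{corollary*}

Slower decay makes the dimension too high, and faster decay creates duplicates. An exponent close to one was measured in mouse visual cortex \cite{Str19}, where it was explained by the smoothness of the code. That measurement concerns stimulus responses rather than membrane potentials, so the agreement is only suggestive.

Could the theorem be strengthened by asking only for small average correlations, by using a linear readout as in \cite{Sch25}, or by removing the factor $1-\mu$? Each answer is no. The proofs, and that of the corollary, are in Appendix~\ref{sec:examples}.

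\begin{proposition*}
There are sequences of populations satisfying \eqref{eq:model} and $P/N\to0$ with each of the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $N^{-2}\sum_{i,j}|C_{ij}|\to0$, but $\liminf E_N>0$ whenever $\phi$ vanishes below a threshold.
\item For a given transfer function: $\max_{i\ne j}|C_{ij}|\to0$, so that $E_N\to0$, but the mean squared error of every affine readout of the spike trains is bounded below by a positive constant.
\item For a given rectified power law and $\mu\in[3/4,1)$: $\max_{i\ne j}|C_{ij}|\le\mu$, and $E_N\ge(P/N)^{8(1-\mu)+o(1)}$.
\end{enumerate}
\end{proposition*}

Part (b) qualifies the hypothesis of \cite{Sch25}. Weak correlations and low dimension guarantee that the spikes carry the subthreshold signal, but not that one layer of synapses can extract it. We do not construct a circuit that computes the optimal readout. We note only that, when $V$ is a Gaussian process and $\alpha\ge1$ in \eqref{eq:power}, this readout is the mean of a log-concave posterior, by the criterion of \cite{Pan04}. The theorem has two further limits. It uses the Gaussian law in \eqref{eq:model} in an essential way, and it leaves sufficiency open for exact step functions when the correlations do not vanish.

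The result also suggests what to measure with population voltage imaging. Dimension is commonly quantified by the participation ratio $(\sum_a\lambda_a)^2/\sum_a\lambda_a^2$. For power laws with $1/2<\beta<1$, this ratio is $o(N)$, and yet transmission fails by (ii). The relevant quantity is \eqref{eq:P}. Synchrony has a separate role: by (iii) and (c), it can slow the decay of the error with population size, but it does not prevent transmission unless it creates duplicates.

\appendix
\section*{Appendices}

\section{Proof of the theorem}\label{sec:theorem}

We first prove (ii), which contains the necessity in (i). We then define the error profile, show that it is small above threshold and has little high-frequency content, and deduce the rest of (i) and (iii).

Throughout, $p:=P/N\in(0,1]$ and $V:=V(T)$, so that $\tr C^{1/2}=N\sqrt p$. We write $Z$ for a standard normal variable and $\gamma$ for its density. Functions of one variable act on vectors componentwise, and $\langle x,y\rangle:=\sum_ix_iy_i$. The constant $K$ depends only on $\phi,T,\tau$ and may change from line to line. Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $C$. For $\lambda_a>0$, the variables $X_a:=\langle e_a,V\rangle/\sqrt{\lambda_a}$ are independent standard normals. The errors along the eigenvectors satisfy
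\begin{equation}\label{eq:da}
d_a:=\E\langle e_a,V-\widehat V\rangle^2\le\lambda_a,\qquad \sum_ad_a=NE_N .
\end{equation}
Since $0\le(C^{1/2})_{ii}\le\sqrt{C_{ii}}=1$, the diagonal weights satisfy
\begin{equation}\label{eq:diag}
\sum_iQ_{ii}\le\frac1N\tr C^{1/2}=\sqrt p .
\end{equation}

\subsection*{The error cannot vanish unless $P/N\to0$:}

The mutual information $I(V;S)$ is at most the mutual information between $S$ and the whole path of the potentials. The latter is at most the mean relative entropy of the conditional law of $S$ with respect to $N$ independent unit-rate Poisson processes. By the likelihood ratio formula for point processes \cite[Ch.~VI]{Bre81}, this gives
\begin{equation}\label{eq:info}
I(V;S)\le\sum_i\int_0^T\E\,h\big(\phi(V_i(t))\big)\rd t\le NJ,\qquad J:=T\big(1+\E\,\phi(Z)^2\big),
\end{equation}
where $h(x):=x\log x-x+1\le1+x^2$. On the other hand, the $X_a$ are independent and the Gaussian maximizes entropy at given variance, so
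\[
I(V;S)\ge\sum_{a:\lambda_a>0}I(X_a;S)\ge\frac12\sum_{a:\lambda_a>0}\log\frac{\lambda_a}{d_a}.
\]
Each term is nonnegative by \eqref{eq:da}. Hence at most $pN/4$ indices satisfy $\log(\lambda_a/d_a)>8J/p$. By Cauchy--Schwarz, these indices contribute at most $N\sqrt p/2$ to $\sum_a\sqrt{\lambda_a}=N\sqrt p$. The remaining indices therefore give
\[
\frac{N\sqrt p}{2}\le e^{4J/p}\sum_a\sqrt{d_a}\le e^{4J/p}N\sqrt{E_N}.
\]
This proves (ii). The bound in (ii) is increasing in $p$, so $E_N\to0$ implies $p\to0$.

\subsection*{The error profile is small where $\phi$ increases:}

Let $V'$ be a second sample from the posterior: given $S$, the vectors $V$ and $V'$ are independent and identically distributed. Then $V'\sim\mathcal N(0,C)$, the triples $(V,V',S)$ and $(V',V,S)$ have the same law, $\E[V'\mid V,S]=\widehat V$, and $\E\|V-V'\|^2=2NE_N$. Define the \emph{error profile}
\begin{align}
\sigma(u)&:=\frac1{2N}\sum_i\E\big[(V_i-V_i')(\one_{V_i>u}-\one_{V_i'>u})\big]\label{eq:sigma1}\\
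&\phantom{:}=\frac1N\sum_i\E\big[(V_i-V_i')\one_{V_i>u}\big].\label{eq:sigma2}
\end{align}
It satisfies
\begin{equation}\label{eq:compact}
0\le\sigma(u)\le2\gamma(u),\qquad|\sigma(u)-\sigma(u')|\le2|u-u'|^{1/2}.
\end{equation}
Nonnegativity is clear from \eqref{eq:sigma1}, and the H\"older bound follows from \eqref{eq:sigma2} and Cauchy--Schwarz. For the upper bound, any standard normal $W$ satisfies $\E[W\one_{V_i>u}]\le\E[W-u]_++u\,\Pp(Z>u)=\gamma(u)$. Apply this to $W=V_i$ and $W=-V_i'$.

Call $g:\R\to\mathbb C$ a \emph{test function} if it is continuously differentiable with bounded derivative. Integrating \eqref{eq:sigma1} against $g'$ gives
\begin{equation}\label{eq:pairing}
\int g'\sigma\rd u=\frac1{2N}\E\langle V-V',g(V)-g(V')\rangle=\frac1N\E\langle V-V',g(V)\rangle .
\end{equation}
In particular, $\int\sigma\rd u=E_N$. The same computation applies to the Stieltjes measure $\mathrm d\phi$, because $V_i$ and $V_i'$ are almost surely continuity points of $\phi$:
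\begin{equation}\label{eq:pairingphi}
\int\sigma\rd\phi=\frac1{2N}\E\langle V-V',\phi(V)-\phi(V')\rangle=\frac1N\E\langle V-\widehat V,\phi(V)\rangle .
\end{equation}
The next lemma bounds this integral. It and Lemma~\ref{lem:coupling} are proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:above}
For every correlation matrix, $\int\sigma\rd\phi\le Kp^{1/48}$.
\end{lemma}

\subsection*{The error profile has little high-frequency content:}

The pair $(V,V')$ is not jointly Gaussian, and we have no usable formula for its law. We therefore need an estimate that holds for every joint law with the right marginals. For a test function $g$, set
\[
\|g\|:=\big(\E|g(Z)|^2\big)^{1/2},\qquad
\kappa(g):=\sum_{i,j}Q_{ij}\,\E\big[g'(V_i)\overline{g'(V_j)}\big].
\]

\begin{lemma}\label{lem:coupling}
Let $V$ and $W$ both have law $\mathcal N(0,C)$, with an arbitrary joint law. For every test function $g$, we have $\kappa(g)\ge0$ and
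\[
\frac1N\big|\E\langle W,g(V)\rangle\big|\le3\big(\kappa(g)\,\|g\|\big)^{1/3}.
\]
\end{lemma}

Using Lemma~\ref{lem:coupling} with $W=V$ and with $W=V'$ in \eqref{eq:pairing}, we obtain
\begin{equation}\label{eq:test}
\Big|\int g'\sigma\rd u\Big|\le6\big(\kappa(g)\,\|g\|\big)^{1/3}.
\end{equation}
Let $\widehat\sigma(\omega):=\int e^{\im\omega u}\sigma(u)\rd u$, and take $g(v)=e^{\im\omega v}/(\im\omega)$ with $|\omega|\ge1$. Then $\|g\|\le1$ and $\kappa(g)=\sum_{i,j}Q_{ij}e^{-\omega^2(1-C_{ij})}$. Separating the diagonal and the pairs with $|C_{ij}|>\mu$, and using \eqref{eq:diag}, we find
\begin{equation}\label{eq:fourier}
|\widehat\sigma(\omega)|\le6\Big(e^{-(1-\mu)\omega^2}+\delta(\mu)+\sqrt p\Big)^{1/3},\qquad|\omega|\ge1 .
\end{equation}

\subsection*{The error vanishes if $P/N\to0$:}

Assume $p\to0$. By \eqref{eq:compact} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\sigma$ converges, locally uniformly and in $L^1$, to a continuous function $\sigma_\infty\ge0$. Along it, $E_N\to E_\infty:=\int\sigma_\infty\rd u$. It suffices to show that $E_\infty=0$. By Lemma~\ref{lem:above} and Fatou's lemma, $\int\sigma_\infty\rd\phi=0$. Hence
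\begin{equation}\label{eq:zeros}
\sigma_\infty=0\quad\text{on the support of }\mathrm d\phi .
\end{equation}

Suppose first that the populations are duplicate-free and that $\phi$ is graded. By \eqref{eq:fourier}, there is $\mu<1$ such that $|\widehat\sigma_\infty(\omega)|\le6e^{-(1-\mu)\omega^2/3}$ for $|\omega|\ge1$. The Fourier inversion formula therefore extends $\sigma_\infty$ to an entire function. Since $\phi$ is graded, the support of $\mathrm d\phi$ has infinitely many points in some bounded interval. By \eqref{eq:zeros} and the identity theorem, $\sigma_\infty\equiv0$.

Suppose next that the populations are weakly correlated. Fix $\omega\ne0$ and take $g(v)=e^{\im\omega v}/(\im\omega)-e^{-\omega^2/2}v$. For every $\mu>0$,
\[
\kappa(g)=\sum_{i,j}Q_{ij}\big(e^{-\omega^2(1-C_{ij})}-e^{-\omega^2}\big)
\le\omega^2\sum_{i,j}Q_{ij}|C_{ij}|\le\omega^2\big(\mu+\delta(\mu)+\sqrt p\big).
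\]
Thus $\kappa(g)\to0$, and \eqref{eq:test} gives $\widehat\sigma_\infty(\omega)=E_\infty e^{-\omega^2/2}$. It follows that $\sigma_\infty=E_\infty\gamma$. Since $\phi$ is not constant, \eqref{eq:zeros} forces $E_\infty=0$. This completes the proof of (i).

\subsection*{The error decays polynomially for rectified power laws:}

Let $\eta:=(p+\delta(\mu))^{1/96}$ and $\ell:=\log(1/\eta)$. We show that $E_N\le K\eta^{(1-\mu)/192}$. Since $E_N\le1$, we may assume $\ell\ge1$. Put $b:=\theta+1$. By Cauchy--Schwarz, \eqref{eq:compact} and Lemma~\ref{lem:above},
\begin{equation}\label{eq:right}
\int_b^\infty\sigma\rd u\le\Big(\int\sigma\rd\phi\Big)^{1/2}\Big(\int_b^\infty\frac{2\gamma}{\phi'}\rd u\Big)^{1/2}\le K\eta .
\end{equation}
The function
\[
F(z):=\int_{-\infty}^be^{\im z(b-u)}\sigma(u)\rd u
\]
is analytic in the upper half-plane, continuous up to the real axis, and bounded by $1$. Let $\Omega:=\sqrt{3\ell/(1-\mu)}\ge1$. By \eqref{eq:fourier} and \eqref{eq:right}, $|F(\omega)|\le K\eta$ for real $\omega$ with $|\omega|\ge\Omega$.

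The value of $\log|F|$ at an interior point is at most the Poisson integral of its boundary values (the two-constants theorem, \cite[Sec.~4.3]{Ran95}). Seen from $\im\Omega$, the set $\{|\omega|\ge\Omega\}$ has harmonic measure $1/2$. Hence $F(\im\Omega)\le K\eta^{1/2}$. With $s:=\ell/(4\Omega)$, the nonnegativity of $\sigma$ gives
\[
\int_{b-s}^b\sigma\rd u\le e^{\Omega s}F(\im\Omega)\le K\eta^{1/4}.
\]
Finally, $s^2=(1-\mu)\ell/48$, so \eqref{eq:compact} gives
\[
\int_{-\infty}^{b-s}\sigma\rd u\le2\,\Pp(Z<b-s)\le Ke^{-s^2/4}=K\eta^{(1-\mu)/192}.
\]
Adding the three pieces proves (iii) with $c=1/(96\cdot192)$. We have not tried to optimize this constant. \qed

\section{Proofs of the lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:above}}

We first bound how fast the firing rates can change. Let $A$ and $B$ be standard normal variables with any joint law, and let $\varepsilon:=\E(A-B)^2$. Let $q(u)$ be the probability that exactly one of them exceeds $u$. Then
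\[
q(u)\le\Pp\big(|A-u|\le\varepsilon^{1/3}\big)+\Pp\big(|A-B|>\varepsilon^{1/3}\big)\le2\varepsilon^{1/3},
\]
and also $q(u)\le2\,\Pp(Z>|u|)\le e^{-u^2/2}$. Taking the geometric mean of these bounds and using the polynomial growth of $\phi$,
\[
\E|\phi(A)-\phi(B)|=\int q\rd\phi\le\sqrt2\,\varepsilon^{1/6}\int e^{-u^2/4}\rd\phi(u)\le K\varepsilon^{1/6}.
\]
The third moment of $|\phi(A)-\phi(B)|$ is at most $K$, so Cauchy--Schwarz gives $\E|\phi(A)-\phi(B)|^2\le K\varepsilon^{1/12}$. We apply this to each neuron. By concavity and \eqref{eq:model},
\begin{equation}\label{eq:drift}
\frac1N\E\|\phi(V)-\phi(V(t))\|^2\le K|T-t|^{1/12}.
\end{equation}

Now let $\Delta:=T\sqrt p\le T$, and define the empirical rates and their noise by
\[
Y_i:=\frac1\Delta\int_{T-\Delta}^TS_i(t)\rd t,\qquad
M_i:=\frac1\Delta\int_{T-\Delta}^T\big[S_i(t)-\phi(V_i(t))\big]\rd t,
\]
where $S_i(t)$ is the sum of Dirac masses at the spike times. Then
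\begin{equation}\label{eq:split}
\phi(V)=Y-M+\frac1\Delta\int_{T-\Delta}^T\big[\phi(V)-\phi(V(t))\big]\rd t .
\end{equation}
We insert \eqref{eq:split} into the right-hand side of \eqref{eq:pairingphi}. The first term contributes zero, since $Y$ is a function of $S$. For the second, the conditional independence of the spike trains gives $\E[MM^{\mathrm T}]=\Delta^{-1}\E[\phi(Z)]\,I_N$. By \eqref{eq:da},
\[
\frac1N\big|\E\langle V-\widehat V,M\rangle\big|\le\frac1N\sum_a\sqrt{d_a}\,\big(\E\langle e_a,M\rangle^2\big)^{1/2}\le K\sqrt{p/\Delta}\le Kp^{1/4}.
\]
By Cauchy--Schwarz, \eqref{eq:drift} and $E_N\le1$, the third term contributes at most $K\Delta^{1/24}\le Kp^{1/48}$. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}

The idea is as follows. When $\kappa(g)$ is small, the component of $g(V)$ along an eigenvector is nearly determined by the components of $V$ with much larger eigenvalues. These are comparatively few, so they carry little information about $W$. Bounding conditional means by mutual information is a standard device \cite{RZ16}, and it was used across scales in \cite{AAV18}.

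Let $D$ be the diagonal matrix with entries $g'(V_i)$, and let $D_{ab}:=\langle e_a,De_b\rangle$. Computing $\tr(C^{1/2}DC^{1/2}\overline D)$ in the eigenbasis and in the standard basis gives
\begin{equation}\label{eq:trace}
\sum_{a,b}\sqrt{\lambda_a\lambda_b}\;\E|D_{ab}|^2=N\kappa(g).
\end{equation}
In particular, $\kappa(g)\ge0$. From now on, $a$ and $b$ range over the indices with positive eigenvalue. Put $X_a':=\langle e_a,W\rangle/\sqrt{\lambda_a}$ and $f_a:=\langle e_a,g(V)\rangle$. Then $X'$ is a standard normal vector, $f_a$ is a function of $X$, and
\[
\E\langle W,g(V)\rangle=\sum_a\sqrt{\lambda_a}\,\E[X_a'f_a],\qquad
\frac{\partial f_a}{\partial X_b}=\sqrt{\lambda_b}\,D_{ab}.
\]

Fix $L>0$. For each $k\in\mathbb Z$, define a noisy observation $G_k=(G_{k,b})_b$ of $X$ by
\[
G_{k,b}:=\sqrt{1-v_{k,b}}\,X_b+\sqrt{v_{k,b}}\,Z_b,\qquad
v_{k,b}:=\min\Big\{1,\sqrt{L2^k/\lambda_b}\Big\},
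\]
where the $Z_b$ are independent standard normals, independent of $(V,W)$. Let $k(a)$ be the integer with $2^{k(a)-1}<\lambda_a\le2^{k(a)}$, and write $\E_a$ for the conditional expectation given $G_{k(a)}$. Then
\begin{equation}\label{eq:two}
\E\langle W,g(V)\rangle=\underbrace{\sum_a\sqrt{\lambda_a}\,\E\big[X_a'(f_a-\E_af_a)\big]}_{=:R_1}
+\underbrace{\sum_a\sqrt{\lambda_a}\,\E\big[(\E_aX_a')\,f_a\big]}_{=:R_2}.
\end{equation}

Given $G_k$, the $X_b$ are independent Gaussians with variances $v_{k,b}$. The Gaussian Poincar\'e inequality \cite[Thm.~3.20]{BLM13}, applied to the real and imaginary parts of $f_a$, gives
\[
\E|f_a-\E_af_a|^2\le\sum_bv_{k(a),b}\,\lambda_b\,\E|D_{ab}|^2\le\sqrt{2L}\sum_b\sqrt{\lambda_a\lambda_b}\;\E|D_{ab}|^2 .
\]
By Cauchy--Schwarz, \eqref{eq:trace} and $\sum_a\lambda_a=N$,
\begin{equation}\label{eq:R1}
|R_1|\le N(2L)^{1/4}\kappa(g)^{1/2}.
\end{equation}

We turn to $R_2$. A probability law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian. This follows from the variational formula for relative entropy, tested on $x\mapsto\langle m,x\rangle$. Apply it to the law of $X'$ given $G_k$. Since $X'$ and $G_k$ are conditionally independent given $X$, the data processing inequality yields
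\[
\E\big\|\E[X'\mid G_k]\big\|^2\le2I(X';G_k)\le2I(X;G_k)=\sum_b\log\frac1{v_{k,b}} .
\]
For fixed $b$, put $x:=\lambda_b/L$. Using $\log y\le y/2$,
\[
\sum_{k\in\mathbb Z}2^k\log\frac1{v_{k,b}}=\sum_{k:\,2^k<x}2^k\log\sqrt{x/2^k}
\le\frac{\sqrt x}2\sum_{k:\,2^k<x}2^{k/2}\le2x .
\]
Combining the last two displays,
\[
\sum_a\lambda_a\,\E(\E_aX_a')^2\le\sum_k2^k\,\E\big\|\E[X'\mid G_k]\big\|^2\le\frac{2N}L .
\]
Since $\sum_a\E|f_a|^2\le N\|g\|^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:R2}
|R_2|\le N(2/L)^{1/2}\|g\| .
\end{equation}

Insert \eqref{eq:R1} and \eqref{eq:R2} into \eqref{eq:two}. If $\kappa(g)>0$, choose $L=(\|g\|^2/\kappa(g))^{2/3}$ and use $2^{1/4}+2^{1/2}<3$. If $\kappa(g)=0$, let $L\to\infty$. \qed

\section{Proofs of the corollary and the proposition}\label{sec:examples}

\subsection{Proof of the corollary}

Let $H_N(\beta):=\sum_{a\le N}a^{-\beta}$. Then $\lambda_a=Na^{-\beta}/H_N(\beta)$ and $P=H_N(\beta/2)^2/H_N(\beta)$. For $\beta<1$, the ratio $P/N$ tends to $(1-\beta)/(1-\beta/2)^2>0$. For $\beta=1$, it is asymptotic to $4/\log N$. The theorem settles these two cases.

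For $\beta>1$, we have $P/N\to0$, and we show that no sequence is duplicate-free. Fix $\mu\in(0,1)$ and $\varepsilon>0$ with $1-9\varepsilon/2>\mu$. The unit vectors $u_i:=(\sqrt{\lambda_a}\,(e_a)_i)_a$ satisfy $\langle u_i,u_j\rangle=C_{ij}$. Choose $n$, independent of $N$, such that $\sum_{a>n}\lambda_a\le\varepsilon N/2$. For at least half of the neurons, the coordinates of $u_i$ beyond the first $n$ have squared norm at most $\varepsilon$. Cover the unit ball of $\R^n$ by finitely many sets of diameter at most $\sqrt\varepsilon$. By the pigeonhole principle, there is a set $B$ of at least $c'N$ neurons, with $c'>0$ independent of $N$, on which $\|u_i-u_j\|\le3\sqrt\varepsilon$. Thus $C_{ij}>\mu$ on $B\times B$.

Since $C\preceq NI_N$, we have $C^{1/2}\succeq C/\sqrt N$, and so $\sum_{i,j\in B}(C^{1/2})_{ij}\ge\mu|B|^2/\sqrt N$. By Cauchy--Schwarz, $\sum_{i,j\in B}Q_{ij}\ge(\mu c')^2$. With \eqref{eq:diag}, this gives $\liminf\delta(\mu)>0$.

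It remains to construct a duplicate-free sequence with $\beta=1$. Let $N$ be a power of two, $A$ an $N\times N$ Hadamard matrix, and $\pi$ a uniformly random permutation. Set
\[
C_{ij}:=\frac1{H_N(1)}\sum_{a=1}^N\frac{A_{i,\pi(a)}A_{j,\pi(a)}}{a}.
\]
This is a correlation matrix with the required spectrum. Let $m:=\lceil\log^2N\rceil$. The terms with $a\le m$ contribute at most $H_m(1)/H_N(1)\to0$ in absolute value. For $i\ne j$, the signs $s_a:=A_{i,\pi(a)}A_{j,\pi(a)}$ form a uniformly random sign vector with sum zero. Such a vector can be generated by pairing the indices at random and giving each pair opposite signs, independently across pairs. With $w_a:=\one_{a>m}/a$, the sum of $(w_a-w_{a'})^2$ over the pairs is at most $\sum_aw_a^2\le1/m$. Hoeffding's inequality, conditionally on the pairing, gives $\Pp(|\sum_aw_as_a|>1)\le2e^{-m/2}$. By a union bound, we can choose $\pi$ so that $\max_{i\ne j}|C_{ij}|\to0$. \qed

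\subsection{Proof of the proposition}

In all three examples the potentials are constant in time, so the second condition in \eqref{eq:model} holds.

\emph{(a)} Take $N=n^2$ neurons, in $n$ independent groups of $n$ neurons with identical potentials. Then $P=n$ and $N^{-2}\sum_{i,j}|C_{ij}|=1/n$. By independence, $\widehat V_i$ depends only on the spikes of the group of neuron $i$. If $\phi$ vanishes below $\theta$, then $\widehat V_i$ is constant on the event $\{V_i<\theta\}$. Hence $E_N\ge\Pp(Z<\theta)\operatorname{Var}(Z\mid Z<\theta)$.

For (b) and (c), let $n:=\lceil\log^2N\rceil$, and let $\Gamma$ be the Gram matrix of $N$ unit vectors in $\R^n$ with $\max_{i\ne j}|\Gamma_{ij}|\to0$. Normalized random sign vectors have this property with high probability, by Hoeffding's inequality.

\emph{(b)} Expand $\phi=\sum_l\phi_l\,h_l$ in the orthonormal Hermite polynomials. A nonnegative non-constant function is not affine, so $\phi_k\ne0$ for some $k\ge2$. Writing $\circ$ for entrywise powers, set
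\[
B:=\Gamma^{\circ k},\qquad C:=\tfrac12(\Gamma+B).
\]
Then $\max_{i\ne j}|C_{ij}|\to0$ and $P\le n+n^k=o(N)$. By the Schur product theorem, $C\succeq B/2$ and $C^{\circ k}\succeq2^{-k}B$.

An affine readout has components $b_i+\sum_j\int_0^Tw_{ij}(t)S_j(t)\rd t$. Its conditional mean given $V$ is $b+W\phi(V)$, where $W:=\int_0^Tw(t)\rd t$. Recall that $\E[h_l(V_i)h_{l'}(V_j)]=\one_{l=l'}C_{ij}^l$. By Jensen's inequality, keeping only the degrees $1$ and $k$, the total squared error is at least
\[
\big\|(I_N-\phi_1W)C^{1/2}\big\|_F^2+\phi_k^2\tr\big(WC^{\circ k}W^{\mathrm T}\big)\ \ge\ \tfrac12x^2+2^{-k}\phi_k^2\,y^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm, $x:=\|(I_N-\phi_1W)B^{1/2}\|_F$ and $y:=\|WB^{1/2}\|_F$. The triangle inequality gives $x+|\phi_1|y\ge\|B^{1/2}\|_F=\sqrt N$. By Cauchy--Schwarz, the error per neuron is at least $(2+2^k\phi_1^2/\phi_k^2)^{-1}$.

\emph{(c)} Let $\nu:=2\mu-1\in[1/2,\mu)$, and set $V_i:=\sqrt\nu\,Z+\sqrt{1-\nu}\,U_i$, where $U\sim\mathcal N(0,\Gamma)$ is independent of $Z$. For large $N$, all pairwise correlations lie in $[0,\mu]$. Since $1\le P\le n+1$, we have $P/N=N^{-1+o(1)}$. Consider the independent events
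\[
\mathcal A:=\Big\{\sqrt\nu\,Z\le\theta-2\sqrt{(1-\nu)\log N}\Big\},\qquad
\mathcal B:=\Big\{\max_i|U_i|\le2\sqrt{\log N}\Big\}.
\]
We have $\Pp(\mathcal A)=N^{-2(1-\nu)/\nu+o(1)}$ and $\Pp(\mathcal B^c)\le2/N$. On $\mathcal A\cap\mathcal B$ there is no spike, so $\widehat V$ equals a deterministic vector. By symmetry, $\E[U_i\one_{\mathcal B}]=0$. Therefore
\[
\E(V_i-\widehat V_i)^2\ge(1-\nu)\,\Pp(\mathcal A)\,\E[U_i^2\one_{\mathcal B}]\ge(1-\nu)\,\Pp(\mathcal A)\big(1-\sqrt{6/N}\big).
\]
The claim follows because $2(1-\nu)/\nu\le8(1-\mu)$. \qed

\section{Heterogeneous neurons with reset and adaptation}\label{sec:reset}

Suppose that, given the path of the potentials, neuron $i$ has conditional intensity $\Phi_{i,t}(V_i(t))$, with no simultaneous spikes. The function $\Phi_{i,t}$ may depend on $i$, on $t$, and predictably on the spikes of the whole population in $[0,t)$. Assume that there are transfer functions $\phi$ and $\bar\phi$ such that
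\[
\Phi_{i,t}-\phi\quad\text{and}\quad\bar\phi-\Phi_{i,t}\quad\text{are always nonnegative and nondecreasing.}
\]
An example is $\Phi_{i,t}(v)=\rho_i[v-\theta_i(t)]_+$, with gains $\rho_i$ in a fixed compact subset of $(0,\infty)$ and spike-dependent thresholds $\theta_i(t)$ in a fixed bounded interval. In this example, $V_i$ is the input-driven part of the potential, and $\theta_i(t)$ accounts for reset and adaptation.

The theorem holds for such neurons, with the same hypotheses on $\phi$ and with $K$ depending also on $\bar\phi$. Indeed, the spiking mechanism enters the proof only through \eqref{eq:info} and Lemma~\ref{lem:above}. The likelihood ratio formula behind \eqref{eq:info} holds for conditional intensities, and gives the same bound with $J=T(1+\E\,\bar\phi(Z)^2)$.

For Lemma~\ref{lem:above}, write $\Phi_t(v):=(\Phi_{i,t}(v_i))_i$. Since $\Phi_t$ is a function of $S$, the symmetry between $V$ and $V'$ gives
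\[
\frac1N\E\langle V-\widehat V,\Phi_t(V)\rangle=\frac1{2N}\E\langle V-V',\Phi_t(V)-\Phi_t(V')\rangle\ge\int\sigma\rd\phi .
\]
Average this over $t\in[T-\Delta,T]$, and replace \eqref{eq:split} by
\[
\frac1\Delta\int_{T-\Delta}^T\Phi_t(V)\rd t=Y-M+\frac1\Delta\int_{T-\Delta}^T\big[\Phi_t(V)-\Phi_t(V(t))\big]\rd t,
\]
where $M$ is now compensated by the new intensities. Its components are increments of orthogonal martingales, so $\E[MM^{\mathrm T}]\preceq\Delta^{-1}\E[\bar\phi(Z)]\,I_N$. The last term is controlled by \eqref{eq:drift} for $\bar\phi$, because $|\Phi_{i,t}(v)-\Phi_{i,t}(v')|\le|\bar\phi(v)-\bar\phi(v')|$. The three terms therefore obey the same bounds as before.

\end{document}
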